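# CALIBRATED KERNEL BAYESIAN INVERSE REINFORCEMENT LEARNING WITHOUT THE CURSE OF DIMENSIONALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel density Bayesian inverse reinforcement learning (KD-BIRL) learns its likelihood from demonstrations of tasks with known rewards. Its consistency theorem gives no rate and assumes a likelihood that is smooth in the reward, which fails for exactly optimal agents. We introduce calibrated kernel Bayesian IRL (CK-BIRL), which uses the agents' rationality in place of smoothness. The estimator sees one state-action pair per task, observes no transitions, has no tuning parameter, and runs in polynomial time. In finite environments, its posterior is consistent for every measurable likelihood. For entropy-regularized agents, and for exactly optimal agents under a margin condition, polynomially many tasks bring it close to the exact posterior in total variation. KD-BIRL can need exponentially many. With $m$ tasks, $n$ expert demonstrations, and entropy-regularized agents that visit every state, the prior-averaged $L_1$ contraction rate is $n^{-1/2}+m^{-1/2}$ up to logarithms in every reward dimension. We prove a matching lower bound and obtain a polynomial rate for infinite-dimensional rewards on continuous states.

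## 1 Introduction

Inverse reinforcement learning (IRL) asks which objective explains an agent's behavior [1]. A record of treatment decisions, for example, is usually compatible with many clinical objectives. Bayesian IRL represents this ambiguity by a posterior over reward functions [2].

The posterior requires a likelihood, and the likelihood depends on dynamics that may be unknown. Mandyam et al. [3] proposed learning it from $m$ training demonstrations with known rewards, using a conditional kernel density estimator (CKDE). Their Theorem 4.2 states that the resulting KD-BIRL posterior is $L_1$-consistent as $m$ and the number $n$ of expert demonstrations grow.

This guarantee has two limitations. First, it requires a twice differentiable likelihood. In a finite environment with deterministic optimal agents, the likelihood takes finitely many values, so it is discontinuous on a connected reward space unless it is constant. Second, smoothness is a weak resource in high dimensions. Two derivatives in $d$ reward coordinates give the estimation rate $m^{-2/(4+d)}$ [4], and $d$ is typically at least the number of states.

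We remove both limitations. All agents in an environment satisfy the same linear flow equations, and each maximizes its reward subject to them. A predicted behavior that violates these equations, or earns too little reward, leaves a residual correlated with a few explicit features. A kernel method can remove these correlations without knowing the equations. Our contributions are as follows.

1. We show that the CKDE posterior can require exponentially many tasks to approximate the exact posterior, and we propose a replacement (Section 3).
2. We prove consistency without smoothness, polynomial finite-sample bounds, and contraction rates whose exponents do not depend on the reward dimension. Under a coverage condition, the rate is optimal up to logarithms (Section 4).
3. We treat Gridworlds with tied actions and continuous environments with infinite-dimensional rewards (Section 5).

## 2 Preliminaries

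### 2.1 Background: Inverse reinforcement learning (IRL)

Consider a Markov decision process (MDP) with $S$ states, $A\ge2$ actions, transition kernel $P$, initial distribution $\rho_0$, and discount $\gamma\in[0,1)$. Put $N=SA$ and $H=1/(1-\gamma)$. Write $x=(s,a)$ for a state-action pair and $e_x$ for its indicator vector. Rewards lie in a Borel set $\mathcal R\subseteq[-1,1]^N$.

Let $\Delta$ be the set of distributions on pairs. For $q\in\Delta$, write $q(s)=\sum_aq(s,a)$ and $\pi_q(a|s)=q(s,a)/q(s)$, chosen arbitrarily if $q(s)=0$. The occupancy measure of a policy $\pi$ is
$$p^\pi(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(x_t=x).$$

The likelihood $p_R\in\Delta$ is the law of a demonstration from an agent with reward $R$. It is always assumed measurable in $R$. For a temperature $\lambda\in[0,1]$, define
$$Q_R(x)=R(x)+\gamma\sum_{s'}P(s'|x)V_R(s'),\qquad V_R(s)=\lambda\log\sum_ae^{Q_R(s,a)/\lambda},$$
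with $V_R(s)=\max_aQ_R(s,a)$ when $\lambda=0$. Agents are *rational* if $p_R=p^{\pi_R}$, where:

- for $\lambda>0$, $\pi_R=e^{(Q_R-V_R)/\lambda}$ is the entropy-regularized policy [5];
- for $\lambda=0$, $\pi_R$ is supported on maximizing actions.

The training data $(R_j,x_j)_{j\le m}$ are i.i.d., with $R_j\sim u$, $x_j\sim p_{R_j}$, and $m\ge2$. Independently, the expert data $X=(x_1^e,\dots,x_n^e)$ are i.i.d. from $p_{R^\star}$. The prior satisfies $\Pi\le\kappa u$. Training on prior draws gives $\kappa=1$. The exact posterior and the posterior based on an estimate $\widehat p_R$ are
$$\Pi^n(dR)\propto\Pi(dR)\prod_{i=1}^np_R(x_i^e),\qquad \Pi_m^n(dR)\propto\Pi(dR)\prod_{i=1}^n\widehat p_R(x_i^e).\tag{1}$$
As in [3], $[R^\star]=\{R:p_R=p_{R^\star}\}$.

Unmarked norms are Euclidean or Hilbert–Schmidt. We write $\mathrm{TV}$ for half the $L_1$ distance and $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.

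### 2.2 Previous Work

The closest result is the theorem of Mandyam et al. [3], which remains qualitative in their journal version. Frazier et al. [6] prove concentration for learned likelihoods and posteriors, given a bound on the learning error. General density estimation theory [7] can exploit a parametric family such as the set of all transition kernels, but does not by itself give a polynomial-time estimator.

Recent finite-sample IRL guarantees [8, 9] concern point estimates and assume access to the dynamics. Other work studies what optimal behavior reveals about transitions [10, 11]. Jabbari et al. [12] predict solutions of linear programs with unknown constraints. They observe exact solutions, and their efficient bounds scale with the number of edges of the feasible polytope. We observe one random pair per task.

Our algorithmic template comes from defensive forecasting [13]. Farina and Perdomo [14, 15] made it efficient for vector outcomes by combining an online learner with a gradient method for expected variational inequalities. We also borrow tests linear in the prediction from low-degree multicalibration [16], quadratic surrogate losses from second-order online learning [17], and standard regret arguments [18, 19]. The flow description of occupancy measures is classical [20]. What is new here is the choice of kernel, the proof that calibration against it recovers the likelihood of rational agents (Lemma 4.3), and the resulting posterior guarantees.

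## 3 Methods

### 3.1 Conditional kernel density estimation

The CKDE of [3] has the form
$$\widehat p_R(x)=\sum_jw_j(R)K_0(x,x_j).$$
Here $K_0$ is a Gaussian kernel on pairs. The weights are nonnegative, sum to one, and depend only on $R,R_1,\dots,R_m$. The last property limits its accuracy.

**Proposition 3.1.** *Let $A=2$, $\lambda=0$, and let $\Pi=u$ be uniform on $[0,1]^N$. If $m\le e^{S/8}$, then for any fixed bandwidths there is an MDP in which the CKDE posterior satisfies $\mathbb E\,\mathrm{TV}(\Pi_m^1,\Pi^1)\ge1/8$, where $R^\star\sim\Pi$.*

*Proof.* Label the actions $\pm1$, make every state absorbing, and start at $s_0$. The optimal actions $\sigma_s(R)$ are independent uniform signs. The sub-Gaussian maximal inequality gives
$$\frac1S\sum_s\mathbb E\sum_jw_j(R)\sigma_s(R)\sigma_s(R_j)\le\mathbb E\max_j\frac1S\sum_s\sigma_s(R)\sigma_s(R_j)\le\sqrt{\frac{2\log m}S}\le\frac12.$$
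Choose $s_0$ whose summand on the left is at most $1/2$. After a constant rescaling,
$$\widehat p_R(s_0,a)=\tfrac12\Big(1+\omega a\sum_jw_j(R)\sigma_{s_0}(R_j)\Big)$$
for some $\omega\in[0,1]$. Hence $\mathbb E\,\widehat p_R(s_0,-\sigma_{s_0}(R))\ge1/4$.

The observed action $a$ is uniform, and the posterior normalizer is at most one. So $\Pi_m^1$ gives expected mass at least $1/8$ to $\{R:\sigma_{s_0}(R)\ne a\}$. This set is null under $\Pi^1$. □

### 3.2 Calibrated Kernel Bayesian IRL

CK-BIRL compares tasks through their predicted behavior as well as their rewards. Let $\ell=\log(Nm)>1$ and $\Delta_m=\{q\in\Delta:\min_xq(x)\ge1/(Nm)\}$. On $\mathcal R\times\Delta_m$, define
$$K((R,q),(R',q'))=\langle q,q'\rangle+\frac{\langle R,R'\rangle}N+\frac{\langle\log\pi_q,\log\pi_{q'}\rangle}{N\ell^2}+\frac{e^{-\|R-R'\|^2}}m.$$
If $\chi$ is the feature map of the Gaussian kernel, then $K$ has feature map
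$$\psi(R,q)=\Big(q,\ \frac R{\sqrt N},\ \frac{\log\pi_q}{\ell\sqrt N},\ \frac{\chi(R)}{\sqrt m}\Big).$$
Each block has norm at most one. Call a linear map $\Theta$ from the feature space to $\mathbb R^N$ *admissible* if $\|\Theta\|\le1$.

**Algorithm 1: CK-BIRL**

For $j=1,\dots,m$:

1. Let $\Theta_j$ minimize $\|\Theta\|^2+\sum_{i<j}(1-\langle\Theta,G_i\rangle)^2$ over admissible $\Theta$.
2. For any reward $R$, let $q_{j,1}(R)$ be uniform and define
$$q_{j,t+1}(R)=\operatorname{Proj}_{\Delta_m}\big(q_{j,t}(R)+m^{-1}\Theta_j\psi(R,q_{j,t}(R))\big).$$
3. Set $G_j=m^{-2}\sum_{t\le m^2}(e_{x_j}-q_{j,t}(R_j))\otimes\psi(R_j,q_{j,t}(R_j))$.

Output the posterior (1) with $\widehat p_R=m^{-3}\sum_{j\le m}\sum_{t\le m^2}q_{j,t}(R)$.

The algorithm uses none of $P,\rho_0,\gamma,\lambda$. Our analysis allows step 2 to use any admissible map within $1/m$ of $\Theta_j$, computed from the first $j-1$ tasks. The objective in step 1 is $2$-strongly convex and $O(m)$-smooth. Projected gradient descent therefore finds such a map in $O(m\log m)$ iterations, within the span of the $G_i$. Only kernel evaluations are needed, and training and each likelihood evaluation take $\widetilde O(Nm^6)$ arithmetic operations.

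## 4 Theoretical guarantees of CK-BIRL

We first study the likelihood estimate. In Lemmas 4.1 and 4.3, $R\sim u$ is independent of the training data, $(j,t)$ is uniform and independent of both, and $q=q_{j,t}(R)$. Thus $\widehat p_R$ is the average of $q$ over $(j,t)$.

**Lemma 4.1.** *For every likelihood and every fixed admissible $\Theta$, the vector $f=\Theta\psi(R,q)$ satisfies*
$$\mathbb E\big[\langle f,p_R-q\rangle-\|f\|^2\big]\le30N^2\ell/m.\tag{2}$$

*Proof.* Fix $j$. Write $q_t=q_{j,t}(R_j)$, and let $f_t$ be the vector multiplying $m^{-1}$ in step 2, so $\|f_t\|\le2$. For $p'\in\Delta_m$,
$$\|q_{t+1}-p'\|^2\le\|q_t-p'\|^2-\frac2m\langle f_t,p'-q_t\rangle+\frac4{m^2}.$$
Summing gives $m^{-2}\sum_t\langle f_t,p'-q_t\rangle\le3/m$. Some $p'\in\Delta_m$ is within $\sqrt2/m$ of $e_{x_j}$, and $\|G_j\|\le2\sqrt2$. Including the permitted error in $\Theta_j$, we obtain
$$\langle\Theta_j,G_j\rangle\le9/m.\tag{3}$$

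Next, define
$$\Phi_j(\Theta)=\|\Theta\|^2+\sum_{i\le j}(1-\langle\Theta,G_i\rangle)^2,\qquad\Lambda_j=I+\sum_{i\le j}G_i\otimes G_i,$$
and $a_j=1-\langle\Theta_j,G_j\rangle$, so $|a_j|\le4$. For admissible $\Theta=\Theta_j+U$, optimality of $\Theta_j$ gives $\Phi_{j-1}(\Theta)\ge\min\Phi_{j-1}+\langle U,\Lambda_{j-1}U\rangle$. Therefore
$$\begin{aligned}\Phi_j(\Theta)&\ge\min\Phi_{j-1}+a_j^2-2a_j\langle U,G_j\rangle+\langle U,\Lambda_jU\rangle\\&\ge\min\Phi_{j-1}+a_j^2-16\langle G_j,\Lambda_j^{-1}G_j\rangle.\end{aligned}$$
With determinants taken on the span of the $G_i$, the last inner product equals $1-\det\Lambda_{j-1}/\det\Lambda_j$, which is at most $\log(\det\Lambda_j/\det\Lambda_{j-1})$. Writing $\Gamma$ for the Gram matrix of the $G_j$, we get
$$\sum_ja_j^2\le\Phi_m(\Theta)+16\log\det(I+\Gamma).$$

The first three feature blocks contribute to $\Gamma$ a matrix of rank at most $3N^2$ and trace at most $6m$. The fourth contributes trace at most $2$. By concavity of $\log\det$,
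$$\log\det(I+\Gamma)\le3N^2\log(1+2m/N^2)+2\le3N^2\ell+2.$$
By (3), $\sum_ja_j^2\ge m-18$. Hence
$$\sum_j\big(2\langle\Theta,G_j\rangle-\langle\Theta,G_j\rangle^2\big)\le48N^2\ell+51\le60N^2\ell.$$

The functions $q_{j,t}(\cdot)$ depend only on earlier tasks, so $\sum_j\mathbb E\langle\Theta,G_j\rangle=m\,\mathbb E\langle f,p_R-q\rangle$. Jensen's inequality and $\|e_x-q\|^2\le2$ give $\sum_j\mathbb E\langle\Theta,G_j\rangle^2\le2m\,\mathbb E\|f\|^2$. This proves (2). □

The proof also applies when an i.i.d. task carries information beyond the vector $R$, with $p_R$ replaced by that task's demonstration law. Section 5.2 uses this observation.

The map $\Theta$ in (2) may depend on the unknown MDP. To choose it, let $B$ be the $S\times N$ matrix whose column at $x=(s,a)$ is
$$e_s-\gamma P(\cdot|x)-(1-\gamma)\rho_0.$$
Each column is a difference of probability vectors, so $\|B\|^2\le2N$. Every occupancy measure satisfies $Bp^\pi=0$. Define the *flow error* and the *policy error* by
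$$F(q)=\sqrt S\,\|Bq\|,\qquad\mathcal E_R(q)=\sum_{s,a}q(s,a)\big[V_R(s)-Q_R(s,a)+\lambda\log\pi_q(a|s)\big].$$
Then $\|Bq\|_1\le F(q)$ and $\mathcal E_R\ge0$. Writing $(q\circ\pi)(s,a)=q(s)\pi(a|s)$, we have $\mathcal E_R(q)=\lambda\,\mathrm{KL}(q\,\|\,q\circ\pi_R)$ when $\lambda>0$. Finally, put
$$J_R(q)=\langle R-\lambda\log\pi_q,q\rangle,\qquad J_R^*=(1-\gamma)\langle\rho_0,V_R\rangle.$$

**Lemma 4.2.** *For all $q\in\Delta$ and all policies $\pi$,*
$$|J_R^*-J_R(q)-\mathcal E_R(q)|\le HF(q),\tag{4}$$
$$\|q-p^\pi\|_1\le H\big(F(q)+\|q-q\circ\pi\|_1\big),\tag{5}$$
$$h^2(q,p^\pi)\le8H^2\big(F(q)+h^2(q,q\circ\pi)\big).\tag{6}$$

*Proof.* The definition of $Q_R$ can be rewritten as
$$R=(Q_R-V_R)+B^\top V_R+J_R^*\mathbf 1.\tag{7}$$
Thus $J_R(q)=J_R^*-\mathcal E_R(q)+\langle V_R,Bq\rangle$. A log-mean-exp lies between the minimum and maximum of its arguments, so the Bellman equation gives $\|V_R-H\lambda\log A\|_\infty\le H$. The entries of $Bq$ sum to zero, and (4) follows.

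Define
$$(Tq)(s,a)=\pi(a|s)\Big[(1-\gamma)\rho_0(s)+\gamma\sum_xq(x)P(s|x)\Big].$$
This map fixes $p^\pi$ and contracts $L_1$ by the factor $\gamma$. By joint convexity and data processing, it contracts $h$ by the factor $\sqrt\gamma$. Hence $\|q-p^\pi\|_1\le H\|q-Tq\|_1$ and $h(q,p^\pi)\le2H\,h(q,Tq)$. Now apply the triangle inequality through $q\circ\pi$, using
$$h^2(q\circ\pi,Tq)\le\|q\circ\pi-Tq\|_1=\|Bq\|_1.\qquad\square$$

The next lemma converts calibration into accuracy. Set
$$\varepsilon_m=16\sqrt{SN^3\ell/m}.$$

**Lemma 4.3.**

1. *For every likelihood, $\mathbb E\|q-p_R\|^2\to0$ as $m\to\infty$.*
2. *Suppose $F(p_R)\le\zeta$ and $J_R(p_R)\ge J_R^*-H\zeta$ for all $R$. Rational agents satisfy this with $\zeta=0$. If $\varepsilon=\varepsilon_m+\zeta\le1$, then*
$$\mathbb EF(q)\le5\varepsilon,\qquad\mathbb E\mathcal E_R(q)\le6H\ell\varepsilon.$$
3. *Suppose agents are rational, $\lambda>0$, and $p_R(x)\ge\beta>0$ for all $R,x$. Then*
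$$\mathbb E\,h^2(q,p_R)\le584\,H^4\ell^2\varepsilon_m^2/(\lambda\beta^3).$$

*Proof. Part 1.* Let $\phi:\mathcal R\to\mathbb R^N$ have coordinates in the Gaussian reproducing kernel Hilbert space, with total squared norm $C_\phi$. The test $f=\eta(\phi(R)-q)$ is admissible for $\eta=(m(N+C_\phi))^{-1/2}$. Dividing (2) by $\eta$ gives $\limsup_m\mathbb E\langle\phi(R)-q,p_R-q\rangle\le0$. Consequently,
$$\limsup_m\mathbb E\|p_R-q\|^2\le\sqrt2\,\mathbb E\|p_R-\phi(R)\|.$$
The right side can be made arbitrarily small (Appendix A.2).

*Part 2.* Write $F=F(q)$, $c=1/(8NS)$, and $f_0=-B^\top Bq/(8N)$. The matrix defining $f_0$ has norm at most $1/4$, and
$$\langle f_0,p_R-q\rangle\ge c(F^2-\zeta F),\qquad\|f_0\|^2\le cF^2/4.\tag{8}$$
The right side of (2) is at most $c\varepsilon_m^2$.

Take $f=f_0+\eta v$, where $v=R-\lambda\log\pi_q$ and $\eta=c\varepsilon/(H\ell)$. The two additional blocks of $\Theta$ each have norm at most $\eta N\ell\le1/8$, so $\Theta$ is admissible. Since $\|v\|^2\le4N\ell^2$, we have $\|f\|^2\le c(F^2/2+\varepsilon^2)$. Cross-entropy is at least entropy, so (4) gives
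$$\langle v,p_R-q\rangle\ge J_R(p_R)-J_R(q)\ge\mathcal E_R(q)-H(F+\zeta).$$
Substituting into (2) and dividing by $c$,
$$\mathbb E\Big[\frac{F^2}2-(\zeta+\varepsilon)F+\frac{\varepsilon\,\mathcal E_R(q)}{H\ell}\Big]\le\varepsilon_m^2+\varepsilon\zeta+\varepsilon^2\le2\varepsilon^2.$$
Because $(\zeta+\varepsilon)F\le F^2/4+4\varepsilon^2$, we obtain $\mathbb E[F^2/4+\varepsilon\mathcal E_R(q)/(H\ell)]\le6\varepsilon^2$. Both claims follow.

*Part 3.* The previous test incurs a term linear in $F$, which comes from $B^\top V_R$ in (7). We project it away. Let $Z$ be the orthogonal projection onto $\{v:Bv=0,\ \langle\mathbf 1,v\rangle=0\}$, and let $z=\log(\pi_R/\pi_q)$. By (7),
$$Zz=Z(R/\lambda-\log\pi_q),$$
which is a fixed linear function of $\psi(R,q)$.

We have $z\le\ell$ entrywise. Also, $e^{-y}-1+y\ge y^2/(2+\max(y,0))$ for every real $y$. Since $\langle z,q\rangle\le0$ and $\sum_xp_R(x)e^{-z(x)}=1$,
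$$\langle z,p_R-q\rangle\ge\sum_xp_R(x)\big(e^{-z(x)}-1+z(x)\big)\ge\sigma\|z\|^2,\qquad\sigma=\frac\beta{3\ell}.$$
The vector $p_R-p^{\pi_q}$ lies in the range of $Z$. By (5), $\|(I-Z)(p_R-q)\|\le\|p^{\pi_q}-q\|_1\le HF$. Therefore
$$\langle Zz,p_R-q\rangle\ge\sigma\|z\|^2-HF\|z\|.$$

Take $f=f_0+\eta Zz$ with $\eta=\lambda\sigma c/(4H^2)$. The additional blocks have norms at most $\eta N/\lambda$ and $\eta N\ell$, both below $1/8$, so the test is admissible. Equations (2) and (8), with $\zeta=0$, give
$$\mathbb E\big[cF^2/2+(\eta\sigma-2\eta^2)\|z\|^2-\eta HF\|z\|\big]\le c\varepsilon_m^2.$$
Use $\eta HF\|z\|\le cF^2/4+\eta^2H^2\|z\|^2/c$ and $2\eta+\eta H^2/c\le\sigma/2$. This yields
$$\mathbb EF^2\le4\varepsilon_m^2,\qquad\mathbb E\|z\|^2\le72H^2\ell^2\varepsilon_m^2/(\lambda\beta^2).$$

Finally, $|a-b|\le(a+b)|\log(a/b)|$ implies $\|q-q\circ\pi_R\|_1\le2\|z\|$. By (5),
$$h^2(q,p_R)\le\|q-p_R\|_1^2/\beta\le2H^2(F^2+4\|z\|^2)/\beta.$$
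Taking expectations completes the proof. □

We now turn to the posterior. For $\lambda=0$, let $g(R)$ be the minimum over states of the difference between the two largest values of $Q_R(s,\cdot)$, counted with multiplicity.

**Theorem 4.4.** *Let $R^\star\sim\Pi$ and $\delta_{m,n}=\mathbb E\,\mathrm{TV}(\Pi_m^n,\Pi^n)$.*

*(i) For every likelihood, $\delta_{m,n}\to0$ as $m\to\infty$ with $n$ fixed. For all $m,n$ and $r>0$,*
$$\mathbb E\,\Pi_m^n\big(\{R:\|p_R-p_{R^\star}\|_1\ge r\}\big)\le\frac{r_n}r+\delta_{m,n},\qquad r_n=2\sqrt{N/n}.\tag{9}$$

*(ii) For rational agents, the following bounds hold for all $m,n$. In case (c), one may also take $r_n=HS/n$ in (9).*

| Case | Assumptions | Upper bound on $\delta_{m,n}$ |
|---|---|---|
| (a) | $\lambda>0$ and $p_R(x)\ge\beta>0$ for all $R,x$ | $50H^2\ell\varepsilon_m\sqrt{\kappa n/(\lambda\beta^3)}$ |
| (b) | $\lambda>0$ | $19\sqrt{\kappa nH^3\ell\varepsilon_m/\lambda}$ |
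| (c) | $\lambda=0$ and $\Pi(g\le y)\le Ly$ for all $y>0$, with $L\ge1$ | $12H\sqrt{\kappa Ln\ell\varepsilon_m}$ |

*(iii) Suppose instead that $R^\star$ is fixed and every KL neighborhood of $p_{R^\star}$ has positive prior mass. For every likelihood and every $r>0$,*
$$\lim_{n\to\infty}\limsup_{m\to\infty}\ \mathbb E\,\Pi_m^n\big(\{R:\|p_R-p_{R^\star}\|_1\ge r\}\big)=0.$$
*In case (c), $\Pi([R^\star])>0$, and (9) holds at this $R^\star$ after its right side is divided by $\Pi([R^\star])$.*

*Proof. Distance to the exact posterior.* Condition on the training data. Consider the joint laws $\mu=\Pi(dR)\,p_R^{\otimes n}(dX)$ and $\widehat\mu=\Pi(dR)\,\widehat p_R^{\otimes n}(dX)$, with $X$-marginals $\mu_X$ and $\widehat\mu_X$. Then
$$\int\mathrm{TV}(\Pi^n,\Pi_m^n)\,d\mu_X=\mathrm{TV}(\mu,\mu_X\Pi_m^n)\le\mathrm{TV}(\mu,\widehat\mu)+\mathrm{TV}(\widehat\mu_X,\mu_X)\le2\,\mathrm{TV}(\mu,\widehat\mu).$$
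By Appendix A.1,
$$\delta_{m,n}\le\mathbb E\int\min\big\{2,\ 2\sqrt n\,h(\widehat p_R,p_R),\ n\|\widehat p_R-p_R\|_1\big\}\,\Pi(dR).\tag{10}$$
Both $h^2$ and the $L_1$ distance are convex, so bounds for $q$ pass to $\widehat p_R$. Replacing $u$ by $\Pi$ costs a factor $\kappa$.

Lemma 4.3(1) now gives the limit in (i), and Lemma 4.3(3) gives (a). Bounds (b) and (c) are trivial if $\varepsilon_m>1$, so assume otherwise. For (b), equation (6) and Lemma 4.3(2) give
$$\mathbb Eh^2(q,p_R)\le8H^2\,\mathbb E\big[F(q)+\mathcal E_R(q)/\lambda\big]\le88H^3\ell\varepsilon_m/\lambda.$$

For (c), when $g(R)>y$, the mass that $q$ puts on nonoptimal actions is at most $\mathcal E_R(q)/y$. By (5), $\|q-p_R\|_1\le H(F(q)+2\mathcal E_R(q)/y)$. For $y\le1$, equation (10) gives
$$\delta_{m,n}\le2Ly+18\kappa nH^2\ell\varepsilon_m/y.$$
Take $y=3H\sqrt{\kappa n\ell\varepsilon_m/L}$. If this exceeds one, the claim is trivial.

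*Contraction.* Draw $R$ from $\Pi^n$. The pairs $(R,X)$ and $(R^\star,X)$ have the same law. The empirical distribution of $X$ is therefore within expected $L_1$ distance $\sqrt{N/n}$ of both $p_R$ and $p_{R^\star}$. Markov's inequality bounds the exact posterior's tail by $r_n/r$, and (9) follows.

In case (c), we use the missing-mass argument from imitation learning [21]. Almost surely, $\pi_R$ and $\pi_{R^\star}$ are deterministic and agree on every observed state. Applying (5) with $q=p_{R^\star}$ and $\pi=\pi_R$ gives
$$\mathbb E\|p_R-p_{R^\star}\|_1\le2H\,\mathbb E\sum_sp_{R^\star}(s)(1-p_{R^\star}(s))^n\le\frac{2HS}{en}.$$

*Fixed rewards.* By Pinsker's inequality, every $L_1$ neighborhood of $p_{R^\star}$ has positive prior mass. Thus $b=\Pi(\{R:p_R\ge p_{R^\star}/2\})>0$ and $\mu_X\ge b\,2^{-n}p_{R^\star}^{\otimes n}$. At this $R^\star$, the expected distance between the two posteriors is at most $2^n\delta_{m,n}/b$, which vanishes as $m\to\infty$. The exact posterior is consistent by Appendix A.3.

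In case (c), $p_R$ takes finitely many values outside a $\Pi$-null set, so $\Pi([R^\star])>0$. The integrand in (9) depends on $R^\star$ only through its class. Restricting the prior average to this class proves the last claim. □

Part (iii) is the conclusion of [3, Theorem 4.2], with limits in the order used in its proof. It needs no smoothness of the likelihood or of $u$.

Part (ii) gives polynomial sample sizes. Up to logarithms, $\delta_{m,n}\le\delta$ holds once
$$m\gtrsim\frac{\kappa H^4SN^3\,n}{\lambda\beta^3\delta^2}\ \text{ in (a)},\qquad m\gtrsim\frac{\kappa^2H^6SN^3n^2}{\lambda^2\delta^4}\ \text{ in (b)},\qquad m\gtrsim\frac{\kappa^2L^2H^4SN^3n^2}{\delta^4}\ \text{ in (c)}.$$
Case (a) applies whenever $\lambda>0$ and $\rho_0$ has full support, with $\beta=\min_s\rho_0(s)\,e^{-2H/\lambda}/(HA)$. Case (b) remains polynomial when this $\beta$ is tiny. Section 5.1 shows that case (c) covers the environments of Proposition 3.1 with $L=N$.

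To let $m$ and $n$ grow at unrelated speeds, we cap the number of expert demonstrations used. Say that the posterior *contracts at rate* $r_{m,n}$ if the left side of (9) tends to zero whenever $m,n\to\infty$ and $r/r_{m,n}\to\infty$.

**Corollary 4.5.** *Fix the MDP, the agents, $u$, and $\Pi$. Use only the first $\min\{n,\lceil m/\ell^4\rceil\}$ expert demonstrations in case (a), and the first $\min\{n,\lceil\sqrt m/\ell^2\rceil\}$ in cases (b) and (c). The posterior contracts at rate*
$$\text{(a)}\ \ \frac1{\sqrt n}+\frac{\log^2m}{\sqrt m},\qquad\text{(b)}\ \ \frac1{\sqrt n}+\frac{\log m}{m^{1/4}},\qquad\text{(c)}\ \ \frac1n+\frac{\log^2m}{\sqrt m}.$$

*Proof.* With these caps, the total variation term in (9) is $O(\ell^{-1/2})$ in case (a) and $O(\ell^{-1/4})$ otherwise. The stated rates bound $r_n$ at the capped sample sizes, up to constants. □

Neither exponent in case (a) can be improved.

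**Proposition 4.6.** *There are a prior $\Pi=u$, a constant $c_0>0$, and a family of two-state MDPs satisfying (a) with $\lambda=1$, $\gamma=1/2$, $\beta=1/8$, such that the following holds. For all $m,n$ and every data-dependent distribution $\widetilde\Pi$ on $\mathcal R$, some MDP in the family has*
$$\mathbb E\,\widetilde\Pi\big(\{R:\|p_R-p_{R^\star}\|_1\ge c_0(n^{-1/2}+m^{-1/2})\}\big)\ge1/8,\qquad R^\star\sim\Pi.$$

*Proof.* States $0,1$ have rewards $0,w$, with $w$ uniform on $[1/2,1]$. From either state, action $a=\pm1$ leads to state $1$ with probability $1/2+a\theta$, where $\theta\in[1/8,1/4]$. Let $\nu=\rho_0(1)\in[1/4,3/4]$.

Then $V_R(1)-V_R(0)=w$. Under $p_R$, state and action are independent, with
$$\Pr(a=1)=\alpha:=\frac1{1+e^{-\theta w}},\qquad\Pr(s=1)=\frac\nu2+\frac14+\theta\Big(\alpha-\frac12\Big).$$
All four probabilities exceed $1/8$ and are smooth in $\xi=(w,\theta,\nu)$.

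Put $\eta=c\min(m,n)^{-1/2}$ for a small absolute constant $c$. If $n\le m$, let $\xi'=(w+\eta,\theta,\nu)$, which leaves the training law unchanged. Otherwise, let
$$w'=(1+\eta)w,\qquad\theta'=\frac\theta{1+\eta},\qquad\nu'=\nu+2(\theta-\theta')\Big(\alpha-\frac12\Big),$$
which leaves the expert law unchanged. Both maps preserve volume and increase $w$ by at least $\eta/2$.

The sample whose law changes has squared Hellinger distance $O(\eta^2)$ per observation. For small $c$, at least half the parameter box is mapped into the box, and on this part the two data laws are within total variation $1/2$. For a draw $\widetilde w$ from $\widetilde\Pi$,
$$\Pr\nolimits_\xi(|\widetilde w-w|\ge\eta/4)+\Pr\nolimits_{\xi'}(|\widetilde w-w'|\ge\eta/4)\ge1/2.$$
Integrating shows that the error probability averaged over the box is at least $1/8$. Hence this holds for some $(\theta,\nu)$, averaged over $w$. In that MDP, $\partial\alpha/\partial w$ is bounded below by an absolute constant, which converts the error in $w$ to the stated $L_1$ error. □

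## 5 Example environments

### 5.1 Gridworld environments

For state-action rewards, the margin condition follows from the prior alone. The argument is that of the isolation lemma [22].

**Lemma 5.1.** *Let $\lambda=0$. If, under $\Pi$, each $R(x)$ has conditional density at most $b$ given the other coordinates, then $\Pi(g\le y)\le Nby$ in every MDP.*

*Proof.* If $g(R)\le y$, some $x=(s,a)$ has $V_R(s)-Q_R(x)\in[0,y]$ while another action is optimal at $s$. Deleting $a$ at $s$ then leaves $V_R$ unchanged. The value function of the reduced MDP does not depend on $R(x)$. So $R(x)$ lies in an interval of length $y$ determined by the other coordinates. Take a union bound over $x$. □

The Gridworld of [3] instead has one reward per state, and distinct actions can be tied for every reward. Here we bound the expected value difference $\mathrm{EVD}(R)=H\langle R^\star,p_{R^\star}-p_R\rangle$, the evaluation metric of [3].

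**Proposition 5.2.** *Let agents be rational with $\lambda=0$ and arbitrary ties, and let $\Pi=u$ be uniform on state rewards in $[0,1]^S$. Form the posterior from the expert's states and the state marginal of $\widehat p_R$. In every MDP, with $R^\star\sim\Pi$,*
$$\mathbb E\int\mathrm{EVD}\,d\Pi_m^n\le H\big(\sqrt{S/n}+13nS\sqrt{H\ell\varepsilon_m}\big).$$

*Proof.* Assume $H\ell\varepsilon_m\le1$, since otherwise the claim is trivial. Let $q'=p^{\pi_q}$ and $d_R=J_R^*-\langle R,q'\rangle\ge0$. Lemmas 4.2 and 4.3 give
$$\mathbb E\|q-q'\|_1\le5H\varepsilon_m,\qquad\mathbb Ed_R\le16H\ell\varepsilon_m.$$

Extend $J_R^*=\max_\pi\langle R,p^\pi\rangle$ to all of $\mathbb R^S$. Both $q'$ and $p_R$ are feasible for the rewards $R\pm ye_s$, so
$$|q'(s)-p_R(s)|\le\frac{d_R+J^*_{R+ye_s}-2J_R^*+J^*_{R-ye_s}}y.$$
As a function of $R(s)$, $J^*$ is convex with slope in $[0,1]$. Its second difference therefore integrates to at most $y^2$. Taking $y=4\sqrt{H\ell\varepsilon_m}$ bounds the expected $L_1$ error of the state marginal by $13S\sqrt{H\ell\varepsilon_m}$.

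The EVD is at most $H/2$ times the $L_1$ distance between state marginals, and so lies in $[0,H]$. Under the exact posterior given the states, its mean is at most $H\sqrt{S/n}$, by the argument for (9). Apply (10) to the state marginals to finish. □

### 5.2 Continuous-state environments

Let the state space be $[0,1]^D$, with $A$ actions and rational agents at temperature $\lambda>0$. Assume that the transition density $P(s'|s,a)$ is $M$-Lipschitz in $s$ for the sup norm, uniformly in $(s',a)$. Let $\Pi=u$ be any Borel distribution on the infinite-dimensional space of rewards bounded by one and $M$-Lipschitz in $s$.

Let $k$ be the largest power of two not exceeding $m^{1/(4D+2)}$. Partition the states into $S=k^D$ equal cubes. Run Algorithm 1 on cube labels, representing each reward by its values at the centers.

**Proposition 5.3.** *With $R^\star\sim\Pi$ and $C=C(D,A,M,\gamma,\lambda)$,*
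$$\mathbb E\,\Pi_m^n\big(\{R:\|p_R-p_{R^\star}\|_1\ge r\}\big)\le C\Big(\frac{n^{-1/(D+2)}}r+\frac{\sqrt n\,\log m}{m^{1/(8D+4)}}\Big).$$

*Proof.* Define a finite MDP using the transitions from the centers, and use bars for its quantities. For a continuous occupancy measure $p$, let $\bar p$ be its law on cube-action pairs. Each entry of $\bar B\bar p$ has magnitude at most $M/(kS)$, so $\bar F(\bar p)\le M/k$.

Let $\pi$ be the finite MDP's rational policy, extended to be constant on cubes. Coarsening increases conditional entropy, and leaves it unchanged for $\pi$. Optimality of $p_R$ and (4) give
$$\bar J_R(\bar p_R)\ge J_R(p_R)-\frac Mk\ge J_R(p^\pi)-\frac Mk\ge\bar J_R(\overline{p^\pi})-\frac{2M}k\ge\bar J_R^*-\frac{3HM}k.$$
Thus Lemma 4.3(2) applies for large $m$, with $\zeta=3M/k$ and $\varepsilon_m\le C\sqrt\ell/k$. By (4), $\bar{\mathcal E}_R(\bar p_R)\le2H\zeta$. Apply (6) to both $q$ and $\bar p_R$, with the policy $\pi$, to get $\mathbb Eh^2(q,\bar p_R)\le C\ell^{3/2}/k$. By (10), the expected distance to the exact posterior given the cube-action data is at most the second term in the claim.

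We may assume $n\le k$, since otherwise the claim is trivial. Use a coarser dyadic partition of side $1/k'$, where $k'\asymp n^{1/(D+2)}$ and $k'\le k$. Draw $R$ from the exact posterior above, and let $W$ be the $L_1$ distance between the coarsened laws of $p_R$ and $p_{R^\star}$. The argument for (9) gives $\mathbb EW\le2\sqrt{A(k')^D/n}$.

The functions $Q_R(\cdot,a)$ are $M(1+H)$-Lipschitz, so each policy varies by at most $C/k'$ within a coarse cube. The contraction argument behind (5) holds for general measures and yields
$$\|p_R-p_{R^\star}\|_1\le H\int\|\pi_R(\cdot|s)-\pi_{R^\star}(\cdot|s)\|_1\,p_{R^\star}(ds)\le H(2W+C/k').$$
The last step replaces both policies by their values at the coarse centers. Markov's inequality gives the first term in the claim. □

## 6 Discussion and Conclusion

For rational agents, the reward dimension need not enter the exponent of the contraction rate. One polynomial-time kernel estimator handles both smooth and discontinuous likelihoods, without knowing the dynamics or the temperature. Its total variation guarantee also controls the posterior probability of every set of rewards, including sets within a non-identifiable class.

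Several questions remain. Our rates average over $R^\star\sim\Pi$. At a fixed reward we prove consistency in finite environments, and a rate only in case (c). Optimality is established only for the exponents in case (a). The continuous-state result uses Lipschitz and rationality assumptions that differ from those of [3]. Finally, the running time has high degree and covers training and likelihood evaluation. We do not bound the mixing time of a posterior sampler.

## A Appendix

### A.1 Distances between distributions

The function $h$ is a metric. Its square is jointly convex and does not increase under Markov kernels. We use the standard inequalities
$$h^2(p,q)\le\min\{\|p-q\|_1,\ \mathrm{KL}(p\|q)\},\qquad\mathrm{TV}(p^{\otimes n},q^{\otimes n})\le\min\{\sqrt n\,h(p,q),\ \tfrac n2\|p-q\|_1\}.$$

### A.2 Universality of the Gaussian kernel

On a compact subset of Euclidean space, the Gaussian reproducing kernel Hilbert space is uniformly dense in the continuous functions [23]. It is therefore dense in $L_1(u)$ for every Borel probability measure $u$ on that set.

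### A.3 Freedman's theorem

Consider i.i.d. observations from a distribution $p$ on a finite set. If the prior gives positive mass to every neighborhood of $p$, then the posterior mass of every such neighborhood tends to one almost surely [24].
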